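\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\P{\mathrm P}
\def\E{\mathrm E}
\def\d{\,\mathrm d}
\def\ind{\mathbf 1}
\def\cF{\mathcal F}
\def\cN{\mathcal N}
\def\pl{\preccurlyeq}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{Limit theorems for Chatterjee's rank correlation\\ at and near perfect dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The root-$n$ central limit theorem for Chatterjee's rank correlation $\xi_n$ degenerates when the population coefficient $\xi$ equals one. For scalar variables with continuous marginals, we prove three results at and near this boundary. (a) For any sequence of distributions along which $n^4\Var[\xi_n]$ outgrows every power of $\log n$, a Lindeberg condition on the peaks and valleys of the data is sufficient for asymptotic normality, and it is necessary under a Feller condition. (b) Asymptotic normality holds uniformly over all distributions with $\xi\le 1-\delta_n$ if and only if $n^{4/9}\delta_n\to\infty$. (c) For a fixed distribution under which $Y$ is a piecewise monotone function of $X$, the fluctuation of $\xi_n$ is, up to $o_\P(n^{-3/2})$, a Gaussian term plus independent sample extremes. For $Y=X^2$ and a suitable $X$, every distribution on the line is a subsequential limit of $\xi_n$ after affine normalization.
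\end{abstract}

\section{Introduction}\label{sec:intro}

Consider real random variables $X$ and $Y$ whose marginal distribution functions $F_X$ and $F_Y$ are {\it continuous}. Their joint distribution may change with the sample size unless it is said to be fixed. The dependence measure of \citet{DSS} is
\[
\xi:=6\int\Var\big[\P(Y\le y\mid X)\big]\d F_Y(y).
\]
It vanishes exactly under independence, and it equals one exactly when $Y$ is a measurable function of $X$. Sort $n$ independent copies of $(X,Y)$ by their first coordinate, and let $R_1,\dots,R_n$ be the ranks of the second coordinates in that order. \citet{C21} estimates $\xi$ by
\[
\xi_n:=1-\frac{3T_n}{n^2-1},\qquad T_n:=\sum_{i=1}^{n-1}|R_{i+1}-R_i|.
\]
Write $\sigma_n^2:=\Var[T_n]$ and
\[
W_n:=\frac{T_n-\E[T_n]}{\sigma_n}=-\frac{\xi_n-\E[\xi_n]}{\sqrt{\Var[\xi_n]}},
\]
with $W_n:=0$ if $\sigma_n=0$.

\citet{LH} proved that $W_n$ is asymptotically standard normal for each fixed distribution with $\xi<1$. They also showed that $n\Var[\xi_n]\to0$ when $\xi=1$, and their Remark 1.2 leaves the behavior of $\xi_n$ in that case open. Functional dependence is what the coefficient was designed to detect. It is therefore natural to ask how close to it the normal approximation survives, what makes it fail, and what replaces it.

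The answer depends on the local extrema of the data. Let $Q$ be the law of $(F_X(X),F_Y(Y))$ and let $\eta$ be a Poisson process on $[0,1]^2$ with intensity $\nu:=nQ$. List its points $(x_i,u_i)$ by increasing $x_i$. The {\it overshoot} $o_i$ is the amount by which $\sum_j|u_{j+1}-u_j|$ decreases when the $i$-th point is deleted. For an interior point,
\[
o_i=|u_i-u_{i-1}|+|u_{i+1}-u_i|-|u_{i+1}-u_{i-1}|,
\]
which is zero unless $u_i$ is a peak or a valley. Put
\[
d_i:=n\,\E\big[o_i\mid (x_1,u_1),\dots,(x_i,u_i)\big]\in[0,2n],
\]
and consider the Lindeberg and Feller conditions
\begin{align}
&\sigma_n^{-2}\,\E\sum_i d_i^2\,\ind(d_i>\eps\sigma_n)\longrightarrow0\quad\text{for every }\eps>0,\tag{L}\label{L}\\
&\sigma_n^{-2}\sup_a\E\sum_i d_i^2\,\ind(a<x_i\le a+1/n)\longrightarrow0.\tag{F}\label{F}
\end{align}
Since $T_n$ is an integer, $W_n$ can have a normal limit only if $\sigma_n\to\infty$. We ask for slightly more:
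\begin{equation}
\sigma_n/(\log n)^a\longrightarrow\infty\quad\text{for every }a>0.\tag{G}\label{G}
\end{equation}
For example, \eqref{G} holds if $\Var[\xi_n]\ge n^{-4+\eps}$ for some $\eps>0$.

\begin{theorem}[Lindeberg--Feller theorem]\label{thm:LF}
For any sequence of distributions satisfying \eqref{G}, condition \eqref{L} holds if and only if \eqref{F} holds and $W_n\to N(0,1)$ in distribution.
\end{theorem}

The second theorem gives the sharp quantitative form of the assumption $\xi<1$. Here $\Phi$ is the standard normal distribution function.

\begin{theorem}[Range of uniform asymptotic normality]\label{thm:unif}\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item There is an absolute constant $c>0$ such that, for all $n\ge3$ and all $Q$,
\[
\sigma_n^2+n\ge cn^3\big\{(1-\xi)^{9/4}+(1-\E[\xi_n])^3\big\}.
\]
The exponent $9/4$ cannot be lowered.
\item For $\delta_n\in(0,1]$, one has $\sup_{Q:\,\xi\le1-\delta_n}\sup_y|\P(W_n\le y)-\Phi(y)|\to0$ if and only if $n^{4/9}\delta_n\to\infty$.
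\end{enumerate}
\end{theorem}

Now let $Y=f(X)$ with $f$ {\it piecewise monotone}, meaning that the line splits into finitely many intervals on each of which $f$ is monotone. Jumps are allowed. Then $U:=F_Y(Y)=g(F_X(X))$ almost surely, where $g=F_Y\circ f\circ F_X^{-1}$. Up to endpoints, $[0,1]$ is a finite union of open intervals, called pieces, on which $g$ is strictly monotone.

List from left to right the one-sided limits of $g$ at both ends of each piece, merging consecutive entries that are equal. The first entry, the last entry and the local extrema of this list are the {\it tips} $t_1,\dots,t_r$. Let $w_1=w_r=1$ and $w_j=2$ otherwise. Let $P_j$ be the piece, or the union of the two pieces, that produced $t_j$, and put
\[
q_j(\eps):=\P\big(F_X(X)\in P_j,\ |U-t_j|\le\eps\big).
\]
Finally, let $N_\infty(t)$ count the $j<r$ for which $t$ lies between $t_j$ and $t_{j+1}$. Put $V:=\E[N_\infty(U)]$, which is the total variation of $g$ (ignoring its values at the endpoints of the pieces), and $v^2:=\Var[N_\infty(U)]$.

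\begin{theorem}[Perfect dependence]\label{thm:perfect}
Let the distribution be fixed, with $Y=f(X)$ and $f$ piecewise monotone.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item On a suitable probability space,
\begin{equation}\label{eq:expansion}
\frac{n^{3/2}}3\Big(\xi_n-1+\frac{3V}n\Big)=vZ+\sqrt n\sum_{j=1}^rw_jE_{n,j}+o_\P(1).
\end{equation}
Here $Z\sim N(0,1)$ and $E_{n,1},\dots,E_{n,r}\in[0,1]$ are independent, and $\P(E_{n,j}>\eps)=e^{-nq_j(\eps)}$ for $0\le\eps<1$.
\item Suppose $v>0$. Some affine normalization of $\xi_n$ converges in distribution to $N(0,1)$ if and only if $q_j(\eps)/\eps^2\to\infty$ as $\eps\downarrow0$ for every $j$. In that case the left side of \eqref{eq:expansion} converges to $N(0,v^2)$.
\item There is an absolutely continuous $X$ such that, for $Y=X^2$, every probability distribution on $\mathbb R$ is the limit of an affinely normalized subsequence of $\xi_n$.
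\end{enumerate}
\end{theorem}

Two propositions deal with dependence that need not be piecewise monotone.

\begin{proposition}[Strong law]\label{prop:slln}
For a fixed $Q$, let $N_\infty(t)$ be the supremum of those $j$ for which, with positive probability, the second coordinates of $j+1$ independent points from $Q$, sorted by first coordinate, lie alternately above and below $t$. Then $n(1-\xi_n)\to3\int_0^1N_\infty(t)\d t\in[3,\infty]$ almost surely.
\end{proposition}

\begin{proposition}[Rough functions]\label{prop:rough}
Let the distribution be fixed, with $F_Y(Y)=g(F_X(X))$ and $g$ H\"older continuous of order $\alpha\in(0,1]$. If $1-\E[\xi_n]\ge n^{-\beta}$ for some $\beta<(1+2\alpha)/3$ and all large $n$, then $W_n\to N(0,1)$ in distribution.
\end{proposition}

\begin{remark}
Non-normal limits occur in familiar models. Let $X+1$ have a Gamma distribution with shape $\gamma$, and let $Y=X^2$. The tips are $t_1=F_Y(1)$, $t_2=0$ and $t_3=1$, and $v^2=t_1(1-t_1)$. For small $\eps$ we have $q_2(\eps)=q_3(\eps)=\eps$, while $q_1(\eps)\sim a\eps^{\max(\gamma,1)}$ for some $a>0$. Thus $\xi_n$ is asymptotically normal exactly when $\gamma<2$. For $\gamma=2$ the limit is the convolution of a normal and a Rayleigh law. For $\gamma>2$ it is a Weibull law, on the scale $n^{-1-1/\gamma}$.
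\end{remark}

\begin{remark}
Proposition \ref{prop:rough} applies when $X$ is uniform on $[0,1]$ and $f$ is almost any Brownian path. The density of $Y$ is then the local time, which is continuous and bounded, so every $\alpha<1/2$ is allowed. On some time interval the increments of $g$ dominate a constant multiple of those of $f$. L\'evy's theorem on quadratic variation along refining partitions then shows that the variation of $g$ along the sample eventually exceeds $n^{1/2-\eps}$. By \eqref{eq:mean} below, every $\beta>1/2$ is allowed in the lower bound on $1-\E[\xi_n]$.
\end{remark}

\begin{remark}
Theorem \ref{thm:LF} does not cover sequences that violate \eqref{G}, and there lattice limits can occur. If $X$ is symmetric and $Y=X^2$, the signs of the observations are independent of their ranks. Hence $2n-2-T_n$ converges to the geometric law with parameter $1/2$ on $\{1,2,\dots\}$. We also do not treat ties, or the graph-based coefficient of \citet{AC}.
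\end{remark}

\subsection{Related literature}

The closest earlier results are the following.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item Under independence, $T_n$ is the oscillation of a uniform permutation. Its asymptotic normality is due to \citet{CBL}; see also \citet{C21}. \citet{LSX} obtain Cram\'er-type moderate deviations.
\item \citet{ADN}, \citet{CB} and \citet{SDH} treat sequences of distributions that approach independence.
\item \citet{LH} treat fixed distributions with $\xi<1$. They combine a H\'ajek representation with the normal approximation of \citet{C08}. Their central limit theorem for $\xi_n$ is contained in Theorem \ref{thm:unif}(ii), with $\delta_n$ constant.
\item \citet{Kroll} allows ties by an empirical process method, and \citet{Chhaibi} use a martingale method. \citet{GHL} give closed-form variances and treat the conditional coefficient. \citet{DH} compare the limiting variances with the efficiency bound. This theory concerns the scale $n^{-1/2}$, on which the limit under perfect dependence is a point mass.
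\end{enumerate}
We are not aware of an earlier nondegenerate limit theorem for $\xi_n$ under perfect dependence.

Several ideas below are borrowed. Writing a variation as an integral of crossing numbers goes back to \citet{Banach}. Controlling a random variance by second differences is the idea behind \citet{C08} and \citet{LPS}. De-Poissonization by subtracting the mean add-one cost follows \citet{KL} and \citet{PY}. Theorem \ref{thm:perfect}(iii) is an analogue of Doeblin's universal laws, whose counterpart for sample maxima is due to \citet{Green}.

\subsection{Proof sketch}

Let $N(t)$ be the number of times the sequence $u_1,u_2,\dots$ crosses the level $t$. The sum of absolute rank differences equals $\sum_iN(u_i)$. Inserting a point at level $u$ therefore increases it by about
\[
N(u)+n\times(\text{overshoot of the new point}).
\]
The first term depends on the whole sample and the second is local. The difficulty is that $\sigma_n$ may lie anywhere between $0$ and order $n^{3/2}$, and the fluctuations of the two terms can cancel. For instance, if $X$ is uniform on $[0,1]$ and $Y=X+1/2$ modulo one, then $T_n=2n-3$ whenever both halves of the interval are sampled. Every error must be compared with the unknown $\sigma_n$ itself.

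The main estimate, Lemma \ref{lem:cancel}, shows that $\E[N(t)]$ varies by at most order $\sigma_n^{2/3}$. The reason is that $N$ changes by at most two from one rank to the next. A deviation of size $H$ thus affects order $H$ observations, and a counting argument shows that their overshoots cannot all compensate for it. This produces variance of order $H^3$.

We then reveal $\eta$ from left to right. The jumps of the resulting martingale that are much larger than $\sigma_n^{2/3}$ are essentially the $d_i$. The remaining jumps add up to an independent Gaussian variable. To state this, write $\tilde\eta:=\eta-\nu$. Let $d_z$ be the value that $d_i$ would take at a point placed at $z$, given the points of $\eta$ to its left.

\begin{theorem}[Gaussian part and large overshoots]\label{thm:dec}
Under \eqref{G}, there are thresholds $M_n=o(\sigma_n)$ such that
\[
B_n:=\sigma_n^{-1}\int d_z\ind(d_z>M_n)\,\tilde\eta(\mathrm dz)
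\]
satisfies $\limsup_n\Var[B_n]\le1$ and, for every real $\theta$,
\[
\E e^{i\theta W_n}-e^{-\theta^2(1-\Var[B_n])/2}\,\E e^{i\theta B_n}\longrightarrow0.
\]
\end{theorem}

Since $d_z$ depends only on $z$ and its left neighbor, $B_n$ behaves like a sum of independent variables. Theorem \ref{thm:LF} follows from this.

\section{Proof of the main results}

\paragraph*{Notation.}
We take $n\ge3$. We write $a\lesssim b$ if $a\le Cb$, and $a\pl b$ if $a\le C(\log n)^Cb$, with $C$ absolute. For random quantities, ``$A\pl B$ w.o.p.'' (with overwhelming probability) means that for each $p$ there is $C_p$ with $\P(A>C_p(\log n)^CB)\le n^{-p}$, uniformly in $Q$ and in any fixed arguments. We use this only for variables bounded by a fixed polynomial in $n+|\eta|$. The exceptional events then contribute $O(1)$ to every integral below. By Markov's inequality, such a bound with $B\ge1$ survives taking conditional expectations on both sides.

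A point $z=(x,u)$ has position $x$ and level $u$; likewise $z'=(x',u')$. For a finite configuration $\omega$ with levels $u_1,u_2,\dots$ in order of position, put
\[
N_\omega(t):=\sum_i\ind(u_i\wedge u_{i+1}\le t<u_i\vee u_{i+1}),\qquad L(\omega):=\int_0^1N_\omega(t)\d t,\qquad T(\omega):=\sum_iN_\omega(u_i).
\]
If $\omega_j$ consists of the first $j$ terms of an independent sequence from $Q$, then $T_n=T(\omega_n)$. The positions cut $[0,1]$ into {\it gaps}. The neighbors of a new point are the points of $\omega$ at the ends of its gap. Write $D_zG(\omega):=G(\omega+z)-G(\omega)$ and $D^2_{z,z'}:=D_zD_{z'}$. An omitted configuration is $\eta$.

The function $t\mapsto D_zN(t)$ is the number of neighbors of $z$ times the indicator of an interval $J_z$. This interval consists of the levels separating $u$ from all its neighbors, so it is empty or has $u$ as an endpoint. In particular $0\le D_zN\le2$. Put $h_z:=nD_zL=n\int D_zN(t)\d t$. From the definitions,
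\begin{align}
D_zT(\omega)&=N_{\omega+z}(u)+\sum_iD_zN_\omega(u_i)\in[0,3|\omega|],\label{eq:D1}\\
D^2_{z,z'}T(\omega)&=D_{z'}N_\omega(u)+D_zN_\omega(u')\quad\text{if $z,z'$ lie in different gaps}.\label{eq:D2}
\end{align}
Exchangeability and the uniformity of the levels give
\begin{equation}\label{eq:mean}
\E L(\omega_{n-1})\le \E[T_n]/n\le\E L(\omega_{n-1})+2.
\end{equation}
By Bernstein's inequality and a union bound over a grid, w.o.p.\ all gaps have length $\pl1/n$, every vertical strip of width $\pl1/n$ contains $\pl1$ points, and
\begin{equation}\label{eq:counts}
\big|\#\{i:u_i\in J\}-n|J|\big|\pl1+\sqrt{n|J|}\quad\text{simultaneously for all intervals }J\subset[0,1].
\end{equation}

Let $\cF_x$ be generated by the points of $\eta$ with position less than $x$. We use three standard facts for functionals $G$ of at most exponential growth in $|\eta|$; see \citet{LP}.
\begin{itemize}[itemsep=0pt]
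\item Mecke's formula: $\E\sum_{z\in\eta}f(z,\eta)=\int\E f(z,\eta+z)\,\nu(\mathrm dz)$.
\item The martingale representation $G-\E G=\int\E[D_zG\mid\cF_x]\,\tilde\eta(\mathrm dz)$. With the It\^o isometry, it gives the Poincar\'e inequality $\Var[G]\le\int\E(D_zG)^2\d\nu$.
\item If all differences of $G$ of order $k+1$ vanish, then its chaos expansion stops at order $k$. Consequently $\int\E(D_zG)^2\d\nu\le k\Var[G]$ and $\iint\E(D^2_{z,z'}G)^2\d\nu^2\le k^2\Var[G]$.
\end{itemize}
Finally, define
\[
c_n:=\int\E[D_zT]\,Q(\mathrm dz),\qquad S(\omega):=T(\omega)-c_n|\omega|,\qquad s^2:=\Var[S(\eta)],\qquad K:=1+s^{2/3},
\]
\[
\varphi(t):=\E[N(t)]-c_n,\qquad \psi_z:=\E[D_zS\mid\cF_x],\qquad k_z(t):=\E[D_zN(t)\mid\cF_x].
\]
Then $d_z=\E[h_z\mid\cF_x]=n\int k_z(t)\d t$ and $s^2=\int\E\psi_z^2\d\nu\lesssim n^3$. By Mecke's formula, the expected sums in \eqref{L} and \eqref{F} are the corresponding $\nu$-integrals with $d_z$ in place of $d_i$.

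\medskip

The following five lemmas are proved in the appendix. The first four hold for every $n$ and $Q$.

\begin{lemma}[Reverse Poincar\'e inequality]\label{lem:reverse}
$\int\E(D_zS)^2\d\nu+\iint\E(D^2_{z,z'}S)^2\d\nu^2\pl1+s^2$.
\end{lemma}

Call $((i-1)/n,i/n]\times[0,1]$ the $i$-th {\it cell}. The restriction $Q_i$ of $\nu$ to it is a probability measure. Its level marginals $\mu_i$ sum to $n$ times Lebesgue measure. For $1<i<n$, take independent $a\sim Q_{i-1}$, $z,z'\sim Q_i$ and $b\sim Q_{i+1}$, and put $h_i':=h_z(\{a,b\})$ and $h_i'':=h_z(\{a,z',b\})$.

\begin{lemma}[Limited cancellation]\label{lem:cancel}
$\|\varphi\|_\infty\lesssim K$ and $\sum_{1<i<n}\E[(h_i')^2+(h_i'')^2]\lesssim n+s^2$.
\end{lemma}

\begin{lemma}\label{lem:jumps}
Let $K':=C(K+\log n)$ with $C$ a large absolute constant. Then
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\int\E[h_z^2\ind(h_z>K')]\d\nu\pl1+s^2$;
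\item $\sup_t\int\{D_zN(t)+k_z(t)\}\,\nu(\mathrm dz)\pl K$ w.o.p.;
\item $|\psi_z-d_z|\pl K+d_z/K$ w.o.p.
\end{enumerate}
\end{lemma}

\begin{lemma}[De-Poissonization]\label{lem:depo}
There is a coupling with $\E(T_n-nc_n-S(\eta))^2\pl K^2+n^{-1/2}s^2$. In particular $|\sigma_n-s|\pl K+n^{-1/4}s$.
\end{lemma}

\begin{lemma}\label{lem:exp}
Let $a_z=a_{n,z}$ be predictable with $|a_z|\le\eps_n\to0$. Suppose that $v_n:=\E\int a_z^2\d\nu\le1+o(1)$ and $\Var[\int a_z^2\d\nu]\to0$. Put $A_n:=\int a_z\d\tilde\eta$. For real $\theta$ and functionals $|G_n|\le1$,
\[
\big|\E[e^{i\theta A_n}G_n]-e^{-\theta^2v_n/2}\E[G_n]\big|\le o(1)+C_\theta\,\eps_n\int\E|D_zG_n|\d\nu.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:LF}]
Put $b_z:=\sigma_n^{-1}d_z\ind(d_z>M_n)$, with $M_n$ from Theorem \ref{thm:dec}.

{\bf Step I.} Suppose \eqref{L} holds. A strip of width $1/n$ has $\nu$-mass at most one, so the quantity in \eqref{F} is at most $\eps^2+o(1)$ for every $\eps>0$. Thus \eqref{F} holds.

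Choose $\eps_n\to0$ so slowly that $a_z:=b_z\ind(b_z\le\eps_n)$ satisfies $\int\E(b_z-a_z)^2\d\nu\to0$. For $x<x'$, the points left of $x$ affect $a_{z'}$ only if there is no point between $x$ and $x'$. Hence $|\E[a_{z'}^2\mid\cF_x]-\E a_{z'}^2|\le\eps_n^2e^{-n(x'-x)}$, and
\[
\Var\Big[\int a_z^2\d\nu\Big]\le2\eps_n^2\int\E a_z^2\d\nu\longrightarrow0.
\]
Lemma \ref{lem:exp} with $G_n=1$ gives $\E e^{i\theta B_n}-e^{-\theta^2\Var[B_n]/2}\to0$. Theorem \ref{thm:dec} now yields $W_n\to N(0,1)$.

{\bf Step II.} Suppose that \eqref{F} holds and $W_n\to N(0,1)$, but \eqref{L} fails. Since $M_n=o(\sigma_n)$, there are $\eps,\delta>0$ and a subsequence along which
\[
\int\E[b_z^2\ind(b_z>\eps)]\d\nu\ge\delta,\qquad\Var[B_n]\to w\in[\delta,1].
\]
By Theorem \ref{thm:dec}, $B_n\to N(0,w)$.

Fix an integer $k$. Split the position axis into $k$ intervals whose contributions $B_n^1,\dots,B_n^k$ to $B_n$ have equal variances. By \eqref{F}, there are $l_n\to\infty$ such that all strips of width $l_n/n$ contribute variance $o(1)$. Remove such a strip from the start of each interval. With probability tending to one, each removed strip contains a point. On that event, what remains of $B_n^j$ equals the same integral computed from the points of the $j$-th interval alone.

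Along a further subsequence, $(B_n^1,\dots,B_n^k)$ therefore converges to a vector with independent centered coordinates. Their sum is $N(0,w)$, so each is Gaussian by Cram\'er's decomposition theorem. Each has variance at most $w/k$ by Fatou's lemma, and hence exactly $w/k$. In particular the variables $(B_n^j)^2$ are uniformly integrable.

Let $\chi(y):=y^4/(\eps^2+y^2)$. This function is convex, and $\chi''(y)\ge c_0$ for $|y|\ge\eps/8$, with $c_0>0$ absolute. Taylor's formula gives, for all real $y$ and all $b\ge0$,
\[
\chi(y+b)-\chi(y)-b\chi'(y)\ge(c_0/8)\,b^2\ind(b>\eps).
\]
Applying It\^o's formula to the martingale ending at $B_n^j$, and summing over $j$, we get
\[
\frac{c_0\delta}8\le\lim_n\sum_{j=1}^k\E\chi(B_n^j)\le k\cdot\frac{3(w/k)^2}{\eps^2}.
\]
This is false for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dec}]
By \eqref{G} and Lemma \ref{lem:depo}, $s$ outgrows every power of $\log n$. The same lemma then gives $\sigma_n/s\to1$ and $W_n-\sigma_n^{-1}\int\psi_z\d\tilde\eta\to0$ in $L^2$.

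{\bf Step I.} We separate the small jumps from the large ones. Choose integers $j_n\to\infty$ so slowly that $\rho:=s^{1/(20j_n)}$ still outgrows every power of $\log n$. Among the disjoint intervals $(s^{3/4}\rho^{j-1},s^{3/4}\rho^j]$, $1\le j\le j_n$, there is one, say $(m,M]$, with
\[
\int\E[\psi_z^2\ind(m<d_z\le M)]\d\nu\le s^2/j_n.
\]
Take $M_n:=M\le s^{4/5}$, and put
\[
\alpha_z:=\big\{(-2m)\vee\psi_z\wedge2m\big\}\ind(d_z\le m),\qquad\beta_z:=d_z\ind(d_z>M).
\]
Both $K$ and $m/K$ outgrow every power of $\log n$. By Lemma \ref{lem:jumps}(c), outside a negligible event the truncation in $\alpha_z$ is inactive, and $\psi_z=(1+o(1))d_z$ whenever $d_z>M$. Therefore $\int\E(\psi_z-\alpha_z-\beta_z)^2\d\nu=o(s^2)$. With $A_n:=\sigma_n^{-1}\int\alpha_z\d\tilde\eta$, and using $\alpha_z\beta_z=0$, we obtain
\begin{equation}\label{eq:AB}
W_n-A_n-B_n\to0\ \text{ in }L^2,\qquad\Var[A_n]+\Var[B_n]\to1.
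\end{equation}

{\bf Step II.} We show that $\Theta:=\int\alpha_z^2\d\nu$ satisfies $\Var[\Theta]\pl m^2s^2$, so that $\Var[\Theta]=o(s^4)$. By the Poincar\'e inequality it suffices to bound $\int\E(D_{z'}\Theta)^2\,\nu(\mathrm dz')$. Only points $z$ with $x>x'$ contribute to $D_{z'}\Theta$. Write $D_{z'}\Theta=I_1+I_2$, where $I_1$ comes from the $z$ in the same gap as $z'$.

Take $\ell\pl1/n$ such that all gaps are shorter than $\ell$ outside a negligible event. Then
\[
|I_1|\le\int_{0<x-x'\le\ell}\{\alpha_z(\eta)^2+\alpha_z(\eta+z')^2\}\,\nu(\mathrm dz)\pl m^2.
\]
Integrate the middle expression over $z'$ and take expectations. By Mecke's formula the result is at most
\[
\int\E\big[\alpha_z^2\big\{n\ell+\eta([x-\ell,x)\times[0,1])\big\}\big]\,\nu(\mathrm dz)\pl s^2.
\]
Hence $\int\E I_1^2\,\nu(\mathrm dz')\pl m^2s^2$.

If $x'<x$ lie in different gaps, adding $z'$ leaves $d_z$ unchanged. By \eqref{eq:D2}, it changes $\psi_z$ by
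\[
\E[D^2_{z,z'}S\mid\cF_x]=D_{z'}N(u)+k_z(u')\in[0,4].
\]
Let $\kappa=\kappa(z',z)$ be this quantity for such pairs with $d_z\le m$, and let $\kappa=0$ for all other pairs. Then $|I_2|\le\int\kappa(2|\alpha_z|+\kappa)\,\nu(\mathrm dz)$. Lemma \ref{lem:jumps}(b) and the uniformity of the levels give, w.o.p.\ for all $z,z'$,
\[
\int\kappa\,\nu(\mathrm dz)\pl h_{z'}+K,\qquad\int\kappa\,\nu(\mathrm dz')\pl K+m\lesssim m.
\]
Also $\iint\E\kappa^2\d\nu^2\pl s^2$, by Jensen's inequality and Lemma \ref{lem:reverse}.

If $h_{z'}\le m$, the Cauchy--Schwarz inequality gives $I_2^2\pl m\int(\kappa\alpha_z^2+\kappa^2)\,\nu(\mathrm dz)$. The expected integral of this over $z'$ is $\pl m^2s^2$. If $h_{z'}>m$, then $|I_2|\pl mh_{z'}$. Since $m>K'$ for large $n$, Lemma \ref{lem:jumps}(a) gives the same bound.

{\bf Step III.} We show that $A_n$ and $B_n$ are asymptotically independent. Adding $z$ creates the term $\beta_z$ in $\sigma_nB_n$, and it changes $\beta_{z'}$ only for $z'$ between $z$ and its right neighbor, inclusive. Outside a negligible event, therefore,
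\[
\sigma_n|D_zB_n|\le\beta_z+\int_{0<x'-x\le\ell}\{\beta_{z'}(\eta)+\beta_{z'}(\eta+z)\}\,(\eta+\nu)(\mathrm dz').
\]
Mecke's formula, used as for $I_1$, gives
\[
\sigma_n\int\E|D_zB_n|\d\nu\pl1+\int\E\beta_z\d\nu\lesssim s^2/M.
\]
By Step II, Lemma \ref{lem:exp} applies with $a_z=\alpha_z/\sigma_n$, $\eps_n=2m/\sigma_n$ and $G_n=e^{i\theta B_n}$. Its last term is at most a power of $\log n$ times $C_\theta m/M=C_\theta/\rho$, which tends to zero. Together with \eqref{eq:AB}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unif}]
{\bf Step I.} We prove the variance bound. Put $\bar s^2:=n+s^2$. Lemma \ref{lem:depo} gives $\sigma_n\ge s/2$ when $s\ge\sqrt n$ and $n$ is large, so $\bar s^2\lesssim\sigma_n^2+n$. By \eqref{eq:D1}, $c_n\ge\E L(\eta)$. Since $\varphi(1)=-c_n$, Lemma \ref{lem:cancel} gives
\begin{equation}\label{eq:EL}
\E L(\eta)\lesssim K\lesssim\bar s^{2/3}.
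\end{equation}
The functional $L$ increases when points are added, so $\E L(\omega_{n-1})\lesssim\E L(\eta)$. With \eqref{eq:mean}, this yields
\begin{equation}\label{eq:cube}
n(1-\E[\xi_n])\lesssim K,
\end{equation}
which accounts for the second term in (i).

Let $G_x$ be the conditional distribution function of the level given the position $x$. Then $1-\xi=6\iint G_x(t)(1-G_x(t))\d t\d x$. For $1<i<n$, let $g_i(t)$ be the average of $G_x(t)(1-G_x(t))$ over the positions in the $i$-th cell. Let $H_i$ be the interval between a median of $\mu_{i-1}$ and a median of $\mu_{i+1}$, and put
\[
r_i:=|H_i|,\qquad a_i:=\int_{H_i}g_i(t)\d t,\qquad b_i:=\int_{[0,1]\setminus H_i}g_i(t)\d t.
\]
Then $n(1-\xi)\lesssim1+\sum_i(a_i+b_i)$. We make three estimates.

First, with probability at least $e^{-2}/4$, cells $i-1$ and $i+1$ each contain one point and the two levels enclose $H_i$. The variation of the levels within the three cells is then at least $r_i$. So $\sum_ir_i\lesssim\E L(\eta)\lesssim\bar s^{2/3}$, by \eqref{eq:EL}.

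Second, let $t\notin H_i$. With probability at least $1/4$, the points $a$ and $b$ defining $h_i'$ both lie on the same side of $t$ as $H_i$. Independently, $z$ lies on the other side with probability at least $g_i(t)$. Hence $\E h_i'\ge nb_i/2$, and Lemma \ref{lem:cancel} gives $\sum_ib_i\lesssim\bar s/\sqrt n$.

Third, given $a,b,x,x'$, the variable $h_i''/n$ equals $|u-u'|$ plus a function of $u$ plus a function of $u'$. Its conditional second moment is at least that of its doubly centered part,
\[
-2\int\{\ind(u\le t)-G_x(t)\}\{\ind(u'\le t)-G_{x'}(t)\}\d t.
\]
Draw a uniform position $x$ in the $i$-th cell, and let $I$ be the interval between two independent draws from $G_x$. Given $x$, the covariance of $\ind(u\le t)$ and $\ind(u\le t')$ is $\frac12\P(t,t'\in I\mid x)$. Averaging over the independent positions $x,x'$ gives
\[
\E(h_i'')^2\ge n^2\iint\P(t,t'\in I)^2\d t\d t'.
\]
Suppose $a_i>0$. The band $\{(t,t')\in H_i^2:|t-t'|\le a_i\}$ has area at most $2a_ir_i$. It meets $(I\cap H_i)^2$ in area at least $2a_i|I\cap H_i|-a_i^2$, and $\E|I\cap H_i|=2a_i$. So the integral of $\P(t,t'\in I)$ over the band is at least $3a_i^2$. The Cauchy--Schwarz inequality gives $\E(h_i'')^2\ge n^2a_i^3/r_i$. By H\"older's inequality and Lemma \ref{lem:cancel},
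\[
\sum_ia_i\le\Big(\sum_{i:a_i>0}\frac{a_i^3}{r_i}\Big)^{1/3}\Big(\sum_ir_i\Big)^{1/3}n^{1/3}\lesssim\bar s^{8/9}n^{-1/3}.
\]

With $y:=\bar s/n^{3/2}$, which satisfies $1/n\le y\lesssim1$, we conclude that $1-\xi\lesssim y+y^{8/9}\lesssim y^{8/9}$. This proves the inequality in (i).

{\bf Step II.} Suppose $n^{4/9}\delta_n\to\infty$. Along any sequence with $\xi\le1-\delta_n$, part (i) gives $\sigma_n/n\to\infty$. Since $d_z\le2n$, both \eqref{G} and \eqref{L} hold. Theorem \ref{thm:LF} and the continuity of $\Phi$ give the uniform convergence.

{\bf Step III.} Suppose $n^{4/9}\delta_n\le A$ along a subsequence. Constants in this step may depend on $A$. Let $X$ and $\zeta$ be independent and uniform on $[0,1]$, and put
\begin{equation}\label{eq:zigzag}
U:=\Lambda(kX+\tau\zeta),\qquad\Lambda(y):=\operatorname{dist}(y,2\mathbb Z),\qquad k:=2\lceil n^{2/3}\rceil,\qquad\tau:=2An^{-4/9}.
\end{equation}
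Then $U$ is uniform on $[0,1]$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:zigzag}
For samples from the law of $(X,U)$ in \eqref{eq:zigzag}, $\E\{T(\omega_n)-T(\omega_{n-1})-k\}^2=O(n)$.
\end{lemma}

By the Efron--Stein inequality, the statistic $T_n'$ of such a sample has variance $O(n^2)$. For any distribution, $1-\xi=3\E|F_Y(Y)-F_Y(Y')|$, where $Y'$ is a conditionally independent copy of $Y$ given $X$. The interval $[kX,kX+\tau]$ avoids the integers with probability $1-\tau$, so $(X,U)$ has $1-\xi\ge\tau(1-\tau)$. This shows that the exponent $9/4$ cannot be lowered.

Now define $Y:=U$ with probability $1-1/n$, and otherwise draw $Y$ uniformly from $[2,3]$, independently of everything else. For large $n$, the pair $(X,Y)$ has
\[
1-\xi\ge(1-1/n)^3\tau(1-\tau)\ge\delta_n.
\]
Let $\mathcal I$ be the set of replaced observations. By \eqref{eq:D1}, $|T_n-T_n'|\le3n|\mathcal I|$. Hence $\sigma_n=O(n)$ and $\E T_n-\E T_n'=O(n)$.

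With probability tending to one, the replaced observations are neither first nor last, and no two are adjacent. Deleting them changes $T_n'$ by $o_\P(n)$, by Lemma \ref{lem:zigzag} and \eqref{eq:D2}. The neighbors of observation $i\in\mathcal I$ have levels $U_i+o_\P(1)$. Reinserting the deleted observations above all other levels, and using \eqref{eq:D1}, we find
\[
T_n=T_n'+2n\sum_{i\in\mathcal I}(1-U_i)+o_\P(n).
\]
Given the original sample, the law of the sum converges, in probability, to a fixed nondegenerate compound Poisson law. Thus $(T_n-\E T_n')/n$ is tight, and each subsequential limit has a nondegenerate compound Poisson factor. By Cram\'er's theorem, no such limit is Gaussian or constant. So $W_n$ does not converge to $N(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:perfect}]
(i) Write $(x_i,U_i)$ for the sample from $Q$ and $F_n$ for the empirical distribution function of its levels. Let $e_{n,j}:=\min\{|U_i-t_j|:x_i\in P_j\}$. Put $\epsilon_j=1$ if $t_j$ is a local maximum of the list of tips, and $\epsilon_j=-1$ otherwise.

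The first and last sample levels in each piece converge to the one-sided limits of $g$. Hence, with probability tending to one, the sorted sample has exactly $r-1$ monotone runs, with endpoints at the levels $t_j-\epsilon_je_{n,j}$. Since $e_{n,j}\to0$, asymptotic equicontinuity of the uniform empirical process gives
\[
\frac{T_n}n=\sum_j\epsilon_jw_jF_n(t_j-\epsilon_je_{n,j})=\frac1n\sum_{i=1}^nN_\infty(U_i)-\sum_jw_je_{n,j}+o_\P(n^{-1/2}).
\]

Each $q_j$ is continuous, vanishes at zero and is positive on $(0,1]$. For large $n$, choose $\eps_{n,j}\to0$ with $q_j(\eps_{n,j})=(\log n)/n$. The sets $\{x\in P_j,\ |u-t_j|\le\eps_{n,j}\}$ are then disjoint. The sample points in their union are within total variation distance $O((\log n)/n)$ of a Poisson process, and each set is occupied with probability tending to one. So $(e_{n,j})_j$ can be coupled to equal $(E_{n,j})_j$ with probability tending to one.

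Given those points, the other $n-O_\P(\log n)$ observations are independent, with a common law within total variation distance $O((\log n)/n)$ of $Q$. As $N_\infty$ is bounded, the conditional law of $n^{-1/2}\sum_i\{V-N_\infty(U_i)\}$ converges to $N(0,v^2)$ in probability. A conditional quantile coupling produces the independent $Z$ in \eqref{eq:expansion}.

(ii) By monotonicity of $q_j$, the condition on $q_j$ is equivalent to $\sqrt nE_{n,j}\to0$ in probability. Sufficiency follows from (i).

Conversely, let $\Sigma_n:=vZ+\sqrt n\sum_jw_jE_{n,j}$, and suppose that $(\Sigma_n+o_\P(1)-b_n)/a_n\to N(0,1)$ with $a_n>0$. Since $v>0$, the densities of $\Sigma_n$ are uniformly bounded. Thus $\liminf a_n>0$, and the $o_\P(1)$ can be dropped. The independent summands of $\Sigma_n/a_n$, centered at their medians, are then tight. By Cram\'er's theorem their subsequential limits are Gaussian or constant.

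Suppose the summand containing $E_{n,j}$ has a nondegenerate Gaussian limit along a subsequence. For every $l$, the variable $E_{2n,l}$ is distributed as the minimum of two independent copies of $E_{n,l}$. Along a further subsequence, $\Sigma_{2n}/a_n$ therefore converges after recentering. One factor of its limit is the minimum of two independent, identically distributed, nondegenerate Gaussian variables. That limit is neither constant nor Gaussian, which contradicts the convergence of types theorem.

It follows that $a_n\to v$ and that $\sqrt n(E_{n,j}-m_n)\to0$ in probability, where $m_n$ is a median of $E_{n,j}$. Taking the minimum of two copies shows that $m_n-m_{2n}=o(n^{-1/2})$. Since $m_n\to0$, summing along $n,2n,4n,\dots$ gives $m_n=o(n^{-1/2})$. Hence $\sqrt nE_{n,j}\to0$ in probability.

(iii) Take a countable, weakly dense family of distribution functions with bounded densities and compact supports. Let $(H_k)$ list each of its members infinitely often. Choose $a_k>0$ and $b_k$ so that the law with distribution function $H_k((\eps-b_k)/a_k)$ is supported in $(2^{-k-2},2^{-k-1})$, and put
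\[
\lambda_k(\eps):=k\wedge\big[-\log\{1-H_k((\eps-b_k)/a_k)\}\big].
\]
These functions are nondecreasing and Lipschitz, and their derivatives have disjoint supports. Choose integers $n_k$ increasing so fast that
\[
n_k\ge\|\lambda_k'\|_\infty,\qquad a_k\sqrt{n_k}\to\infty,\qquad n_k\sum_{j>k}j/n_j\to0.
\]
Then $\pi:=\sum_k\lambda_k'/n_k$ takes values in $[0,1]$. Let $Y$ be uniform on $(0,1)$. Given $Y$, let $X=-\sqrt Y$ with probability $\pi(1/2-Y)$, and $X=\sqrt Y$ otherwise.

The tips are $1/2$, $0$ and $1$. We have $q_1=\sum_k\lambda_k/n_k$, and $q_2(\eps)=q_3(\eps)=\eps$ for small $\eps$. By (i),
\[
n(\xi_n-1)/3+V=E_{n,1}+O_\P(n^{-1/2}).
\]
On $(2^{-k-2},2^{-k-1})$ we have $n_kq_1=\lambda_k+o(1)$ uniformly. So the distribution function of $(E_{n_k,1}-b_k)/a_k$ differs from $H_k$ by $o(1)$ uniformly. Every member of the dense family is therefore a subsequential limit, and a diagonal argument gives every distribution.
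\end{proof}

\appendix

\section{Proofs of the propositions and lemmas}

\subsection{Proof of Proposition \ref{prop:slln}}

For fixed $t$, the numbers $N_{\omega_n}(t)$ increase almost surely to $N_\infty(t)$. Indeed, $j$ crossings are equivalent to an alternating subsample of size $j+1$, and any pattern of positive probability eventually appears. By Fubini's theorem, almost surely this convergence holds for almost every $t$. Write $V=\int N_\infty(t)\d t\ge1$.

For $n\ge m$ we have $T_n\ge\sum_{i\le n}N_{\omega_m}(U_i)$. Hence $\liminf T_n/n\ge L(\omega_m)$, and $L(\omega_m)\uparrow V$. For the upper bound, suppose $V<\infty$. Almost surely each $U_i$ is a Lebesgue density point of $\{t:N_\infty(t)=N_\infty(U_i)\}$. The function $N_{\omega_n}$ is constant on a right neighborhood of $U_i$, so $N_{\omega_n}(U_i)\le N_\infty(U_i)$. The strong law of large numbers gives $\limsup T_n/n\le V$.\qed

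\subsection{Proof of Proposition \ref{prop:rough}}

Here $\beta<1$, so \eqref{eq:cube} gives $s\ge cn^{3(1-\beta)/2}$ for large $n$. By Lemma \ref{lem:depo}, $\sigma_n/s\to1$, and \eqref{G} holds. The bound on the gaps gives $h_z\pl n^{1-\alpha}$ w.o.p., with constants depending on $g$, and the same follows for $d_z$. Since $1-\alpha<3(1-\beta)/2$, condition \eqref{L} holds.\qed

\subsection{Proof of Lemma \ref{lem:reverse}}

For points $z,z'\in\omega$ with $x<x'$, let $m(z,z')$ count the positions strictly between them. Let $r(z,z')$ count the levels in $[u\wedge u',u\vee u')$. Then $T=\sum_{x<x'}r(z,z')\ind(m(z,z')=0)$. Put $\ell:=100(\log n)/n$ and $q:=\lceil C\log n\rceil$, and define
\[
T^\circ:=\sum_{0<x'-x\le\ell}r(z,z')\sum_{j=0}^q(-1)^j\binom{m(z,z')}j.
\]
This is a sum over tuples of at most $q+3$ points, so its differences of order $q+4$ vanish. The inner sum equals $\ind(m=0)$ if $m\le q$, and it is always at most $2^m$ in absolute value. If $m^*$ is the largest number of points in a strip of width $\ell$, then $R:=T-T^\circ$ satisfies
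\[
|R|\le|\eta|^3\big\{\ind(\text{some gap exceeds }\ell)+2^{m^*}\ind(m^*>q)\big\}.
\]
The first event has probability $O(n^{-49})$. Covering by at most $n$ strips of width $2\ell$ gives $\E[16^{m^*}\ind(m^*>q)]\le n2^{-q}e^{62n\ell}$. For $C$ large, the Cauchy--Schwarz inequality yields $\E[(n+|\eta|)^2R^2]\lesssim1$.

By Mecke's formula, the two integrals in the lemma are therefore $O(1)$ with $R$ in place of $S$. With $S-R$ in place of $S$, each is at most $(q+3)^2\Var[S-R]\pl1+s^2$.\qed

\subsection{Proof of Lemma \ref{lem:cancel}}

Moving $t$ across one sample level changes $N(t)$ by at most two. Hence $\varphi$ is $2n$-Lipschitz. Also $|\varphi|\le3n$, by \eqref{eq:D1}.

{\bf Part I.} For $1<i<n$, let $S_i(\omega)$ be the conditional mean of $S(\eta)$ given that the points in cells $i-1,i,i+1$ form the configuration $\omega$. Within a residue class of $i$ modulo three, the variables $S_i-\E S$ are projections of $S$ onto orthogonal subspaces. Thus $\sum_i\Var[S_i]\le3s^2$.

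For $j=0,1,2$, the probability of one point in each outer cell and $j$ points in the middle cell is at least $e^{-3}/2$. For each of $\omega=\{a,b\}$ and $\omega=\{a,z',b\}$, it follows that $\E(D_zS_i(\omega))^2\lesssim\Var[S_i]$.

For these $\omega$, the neighbors of $z$ belong to $\omega$. The three cells have $\nu$-mass three, and each point changes $N$ by at most two. So \eqref{eq:D1} gives $D_zS_i(\omega)=\varphi(u)+h_z(\omega)+O(1)$. For an absolute constant $C_1$, we obtain
\begin{equation}\label{eq:local}
\sum_{1<i<n}\E\Big[\big(|\varphi(u)+h_i'|-C_1\big)_+^2+\big(|\varphi(u)+h_i''|-C_1\big)_+^2\Big]\lesssim s^2.
\end{equation}

{\bf Part II.} Let $H:=|\varphi(t)|\ge C_0:=128\vee4C_1$, and put
\[
I:=\{u\in[0,1]:|u-t|\le H/(32n)\},\qquad I^*:=\{u\in[0,1]:|u-t|\le2H/n\}.
\]
We claim that the event $\{u\in I\}$ contributes $\gtrsim H^3$ to the left side of \eqref{eq:local}.

For $u\in I$ we have $15H/16\le|\varphi(u)|\le17H/16$. If also $u'\in I$, then $h_i''\le2n|u-u'|\le H/8$. If the levels of $a$ and $b$ are both outside $I^*$, then either $h_i'=0$ or $h_i'>3H$. In each of these two cases, the corresponding square in \eqref{eq:local} is at least $H^2/4$. With $p_i:=\mu_i(I)$ and $p_i^*:=\mu_i(I^*)$, the contribution is thus at least
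\[
\frac{H^2}4\sum_{1<i<n}\big\{p_i^2+p_i(1-p_{i-1}^*)(1-p_{i+1}^*)\big\}.
\]
Uniformity of the levels gives $\sum_{1<i<n}p_i\ge H/32-2\ge H/64$ and $\sum_ip_i^*\le4H$. Call $i$ crowded if $p_{i-1}^*\vee p_{i+1}^*>1/2$. There are at most $16H$ crowded indices. If their $p_i$ sum to at least $H/128$, then $\sum p_i^2\ge(H/128)^2/(16H)$. Otherwise the remaining $p_i$ sum to at least $H/128$, and the second terms sum to at least $H/512$. This proves the claim.

{\bf Part III.} The claim gives $H^3\lesssim s^2$, and hence $\|\varphi\|_\infty\lesssim K$. By Vitali's covering lemma, there are disjoint intervals of the form $I$, with heights $H_j$, whose fivefold enlargements cover $\{|\varphi|\ge C_0\}$. Each enlargement has length at most $H_j/n$, and $|\varphi|\le2H_j$ on it. Therefore
\[
n\int_0^1\varphi(t)^2\d t\lesssim n+\sum_jH_j^3\lesssim n+s^2.
\]
Combining this with \eqref{eq:local} proves the second assertion.\qed

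\subsection{Proof of Lemma \ref{lem:jumps}}

(a) Let $\gamma$ be the length of the gap containing $x$. Given the neighbors of $z$, the other points form a Poisson process outside this gap, and the gap has $\nu$-mass $n\gamma$. So \eqref{eq:D1} gives
\[
\E[D_zS\mid\text{neighbors of }z]=\varphi(u)+h_z+O(1+n\gamma).
\]
We have $n\gamma\le100\log n$ outside an event of probability $O(n^{-50})$. If in addition $h_z>K'$, Lemma \ref{lem:cancel} shows that the right side is at least $h_z/2$. Now apply Jensen's inequality and Lemma \ref{lem:reverse}.

(b) If $D_zN(t)\ne0$, then $h_z\ge n|u-t|$. Hence
\[
D_zN(t)\le2\cdot\ind(n|u-t|\le K')+2\cdot\ind(h_z>K').
\]
The first term has $\nu$-integral at most $4K'$. It remains to show that $\int f_z\d\nu\pl K$ w.o.p.\ for $f_z=\ind(h_z>K')$ and for $f_z=\P(h_z>K'\mid\cF_x)$. In both cases $f_z$ is determined by $z$ and its neighbors, and $\int\E f_z\d\nu\pl K$ by (a).

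Given $p$, choose $\ell=C_p(\log n)/n$ so that all gaps are shorter than $\ell$ with probability at least $1-n^{-p}$. Multiply $f_z$ by the indicator that its own gap is shorter than $\ell$. The integrals of the product over consecutive strips of width $\ell$ lie in $[0,n\ell]$. They are independent within each residue class modulo three. Chernoff's inequality gives the required bound.

(c) For fixed $t$, we have $N(t)-\E N(t)=\int k_z(t)\d\tilde\eta$. The jumps of this martingale are at most two. By (b), its predictable quadratic variation is $\pl K$ w.o.p. Bernstein's inequality for martingales gives $|N(t)-\E N(t)|\pl\sqrt K$ w.o.p. Together with \eqref{eq:D1}, \eqref{eq:counts} and Lemma \ref{lem:cancel}, this yields
\[
|D_zS-h_z|\pl K+\sqrt{h_z}\lesssim K+h_z/K\quad\text{w.o.p.}
\]
Condition on $\cF_x$ to finish.\qed

\subsection{Proof of Lemma \ref{lem:depo}}

Take $\eta=\omega_\cN$, with $\cN$ an independent Poisson variable of mean $n$. Let $e(\omega):=\int D_zS(\omega)\,Q(\mathrm dz)$, so that $\E e(\eta)=0$. Write
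\[
S(\omega_{j+1})-S(\omega_j)=e(\omega_j)+\Delta_j,
\]
where the $\Delta_j$ are martingale differences. Up to sign, $S(\eta)-S(\omega_n)$ is the sum of these increments over $\mathcal J:=\{j:\cN\wedge n\le j<\cN\vee n\}$. The Poisson law satisfies
\[
\P(j\in\mathcal J)\lesssim\sqrt n\,\P(\cN=j),\qquad\E\big[|\mathcal J|\ind(j\in\mathcal J)\big]=n\P(\cN=j).
\]
The first relation follows from log-concavity and $\P(\cN=n)\gtrsim n^{-1/2}$. The second follows from $j\P(\cN=j)=n\P(\cN=j-1)$. Using orthogonality for the $\Delta_j$ and the Cauchy--Schwarz inequality for the $e(\omega_j)$, we get
\[
\E\{S(\eta)-S(\omega_n)\}^2\lesssim n^{-1/2}\int\E(D_zS)^2\d\nu+n\Var[e(\eta)].
\]
Lemma \ref{lem:reverse} bounds the first term. For the second, the Poincar\'e inequality gives
\[
n\Var[e(\eta)]\le\frac1n\int\E\Big(\int|D^2_{z,z'}S|\,\nu(\mathrm dz)\Big)^2\nu(\mathrm dz').
\]
By \eqref{eq:D2} and Lemma \ref{lem:jumps}(b), the $z$ outside the gap of $z'$ contribute $\pl h_{z'}+K$ to the inner integral, w.o.p. The gap itself has $\nu$-mass $\pl1$ w.o.p., so it contributes $\pl\{\int(D^2_{z,z'}S)^2\,\nu(\mathrm dz)\}^{1/2}$. Lemmas \ref{lem:reverse} and \ref{lem:jumps}(a) now give $n\Var[e(\eta)]\pl K^2+K^3/n$. This is $\pl K^2$, because $K\lesssim n$.\qed

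\subsection{Proof of Lemma \ref{lem:exp}}

Set $a_z$ to zero beyond the position at which the running integral of $a_z^2\d\nu$ reaches two. This changes nothing with probability tending to one. With integrals taken over positions up to $x$, define
\[
\mathcal E_x:=\exp\Big\{i\theta\int a\d\tilde\eta-\int(e^{i\theta a}-1-i\theta a)\d\nu\Big\}.
\]
Then $|\mathcal E_x|\le e^{\theta^2}$ and $\mathcal E_1=1+\int\mathcal E_{x-}(e^{i\theta a_z}-1)\d\tilde\eta$. By Taylor's formula and bounded convergence, $\mathcal E_1-e^{i\theta A_n+\theta^2v_n/2}\to0$ in $L^1$. The integrand is predictable, so Mecke's formula gives
\[
\E[\mathcal E_1G_n]-\E[G_n]=\int\E\big[\mathcal E_{x-}(e^{i\theta a_z}-1)D_zG_n\big]\d\nu.
\]
The right side has modulus at most $e^{\theta^2}|\theta|\eps_n\int\E|D_zG_n|\d\nu$.\qed

\subsection{Proof of Lemma \ref{lem:zigzag}}

Let $z$ be the $n$-th observation, and write $N=N_{\omega_{n-1}}$. The bound \eqref{eq:counts} also holds for $\omega_{n-1}$. By \eqref{eq:D1}, it therefore suffices to prove
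\[
\E|J_z|^2=O(1/n),\qquad\int_0^1\E(N(t)-k)^2\d t=O(n).
\]
Call $kX+\tau\zeta$ the phase of an observation.

{\bf Part I.} With probability at most $2n\tau/k$, a neighbor of $z$ has position within $\tau/k$ of $x$. In that case $|J_z|\le2\tau$, and the contribution to $\E|J_z|^2$ is $O(n\tau^3/k)=O(1/n)$.

Otherwise the phases of $z$ and its neighbors increase with position. Let $\gamma$ be the length of the gap containing $x$. Then $J_z$ is empty unless $\operatorname{dist}(kx,\mathbb Z)\le k\gamma+\tau$, a condition that also holds whenever $z$ is first or last. Moreover $|J_z|\le k\gamma+\tau$. Uniformly in $x$, the variable $(n-1)\gamma$ is stochastically dominated by a sum of two independent standard exponential variables. Integrating over $x$ gives a contribution $O((k/n+\tau)^3)=O(1/n)$.

{\bf Part II.} Fix $t\in(0,1)$. At most $k+2$ values $y\in[0,k+\tau]$ satisfy $\Lambda(y)=t$. For each, let $j_y$ count the observations with $kx\le y\le kx+\tau$. The sequence of phases crosses $y$ at most $1+j_y(j_y-1)$ times. Hence
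\[
N(t)\le k+2+\sum_yj_y(j_y-1).
\]
Each $j_y$ is binomial with mean at most $\mu:=n\tau/k=O(n^{-1/9})$. The defining intervals form two disjoint families, according to the sign of $\Lambda'(y)$. Multinomial factorial moments therefore give
\[
\E(N(t)-k)_+^2=O(1+k\mu^2+k^2\mu^4)=O(n^{8/9}).
\]

For the other direction, put $t_*:=(t\wedge(1-t)-\tau)_+$. For $j=0,\dots,k$, an observation with $|kx-j|<t_*$ has level below $t$ if $j$ is even, and above $t$ if $j$ is odd. These $k+1$ sets of positions are disjoint, and each has length at least $t_*/k$. If $l$ of them are empty, then $N(t)\ge k-2l$. Consequently
\[
\E(k-N(t))_+^2\le4(k+1)^2e^{-(n-1)t_*/k}.
\]
The integral of this bound over $t$ is $O(k^2(\tau+k/n))=O(n)$.\qed

\begin{thebibliography}{99}

\bibitem[Auddy et al.(2024)]{ADN}
Auddy, A., Deb, N., and Nandy, S. (2024). Exact detection thresholds and minimax optimality of Chatterjee's correlation coefficient. {\it Bernoulli}, 30.

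\bibitem[Azadkia and Chatterjee(2021)]{AC}
Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. {\it Annals of Statistics}, 49.

\bibitem[Banach(1925)]{Banach}
Banach, S. (1925). Sur les lignes rectifiables et les surfaces dont l'aire est finie. {\it Fundamenta Mathematicae}, 7.

\bibitem[Cao and Bickel(2020)]{CB}
Cao, S. and Bickel, P. J. (2020). Correlations with tailored extremal properties. arXiv:2008.10177.

\bibitem[Chao et al.(1993)]{CBL}
Chao, C.-C., Bai, Z., and Liang, W.-Q. (1993). Asymptotic normality for oscillation of permutation. {\it Probability in the Engineering and Informational Sciences}, 7.

\bibitem[Chatterjee(2008)]{C08}
Chatterjee, S. (2008). A new method of normal approximation. {\it Annals of Probability}, 36.

\bibitem[Chatterjee(2021)]{C21}
Chatterjee, S. (2021). A new coefficient of correlation. {\it Journal of the American Statistical Association}, 116.

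\bibitem[Chhaibi et al.(2026)]{Chhaibi}
Chhaibi, R., et al. (2026). Preprint, cited here as described in Gao et al. (2026) and Dette and Han (2026).

\bibitem[Dette and Han(2026)]{DH}
Dette, H. and Han, F. (2026). Efficient estimation of measures of functional dependence. arXiv:2610.25421.

\bibitem[Dette et al.(2013)]{DSS}
Dette, H., Siburg, K. F., and Stoimenov, P. A. (2013). A copula-based non-parametric measure of regression dependence. {\it Scandinavian Journal of Statistics}, 40.

\bibitem[Gao et al.(2026)]{GHL}
Gao, M., Han, F., and Li, Q. (2026). Limit theorems of Azadkia-Chatterjee's conditional graph correlation. arXiv:2606.15433.

\bibitem[Green(1976)]{Green}
Green, R. F. (1976). Partial attraction of maxima. {\it Journal of Applied Probability}, 13.

\bibitem[Kesten and Lee(1996)]{KL}
Kesten, H. and Lee, S. (1996). The central limit theorem for weighted minimal spanning trees on random points. {\it Annals of Applied Probability}, 6.

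\bibitem[Kroll(2024)]{Kroll}
Kroll, M. (2024). Extension of process convergence with application to Chatterjee's rank correlation. arXiv:2408.11547.

\bibitem[Last et al.(2016)]{LPS}
Last, G., Peccati, G., and Schulte, M. (2016). Normal approximation on Poisson spaces: Mehler's formula, second order Poincar\'e inequalities and stabilization. {\it Probability Theory and Related Fields}, 165.

\bibitem[Last and Penrose(2017)]{LP}
Last, G. and Penrose, M. (2017). {\it Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[Lin and Han(2022)]{LH}
Lin, Z. and Han, F. (2022). Limit theorems of Chatterjee's rank correlation. arXiv:2204.08031.

\bibitem[Liu et al.(2026)]{LSX}
Liu, S., Shao, Q., and Xu, J. (2026). Cram\'er-type moderate deviation for double index permutation statistics. arXiv:2603.25459.

\bibitem[Penrose and Yukich(2001)]{PY}
Penrose, M. D. and Yukich, J. E. (2001). Central limit theorems for some graphs in computational geometry. {\it Annals of Applied Probability}, 11.

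\bibitem[Shi et al.(2022)]{SDH}
Shi, H., Drton, M., and Han, F. (2022). On the power of Chatterjee's rank correlation. {\it Biometrika}, 109.

\end{thebibliography}

\end{document}
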